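# Uniform Hardness Amplification in NP via Distribution-Specific Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of amplifying the average-case hardness of NP against uniform probabilistic algorithms. Trevisan (2005) proved that if every NP language can be decided on a $1/2+1/(\log n)^{\alpha}$ fraction of inputs, for a small constant $\alpha>0$, then every NP language can be decided on a $1-1/\mathrm{poly}(n)$ fraction. For circuits an inverse-polynomial advantage suffices (O'Donnell, 2002; Healy *et al.*, 2004), and it has been open whether the same holds for uniform algorithms. We show that it does: advantage $n^{-\alpha}$ suffices for every $\alpha<1$. For balanced languages we amplify to advantage $n^{-c}$ for every constant $c$, by a reduction that uses $O(\log n)$ bits of advice where earlier ones use polynomially many.

The proof replaces the hard-core set lemma with the distribution-specific boosting method of Feldman (2009), which changes the labels of examples and leaves their distribution alone. We show that a predictor with inverse-polynomial advantage yields a weak learner with *constant* advantage on the changed labels. This learner needs only $O(\log n)$ examples, so the reduction can afford to guess all of their labels.

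## 1 Introduction

Hardness amplification turns a function that efficient algorithms get wrong on a small fraction of inputs into one that they can barely predict. The standard method, Yao's XOR lemma (see [8]), takes the parity of several values of the function. It does not apply within NP, which is not known to be closed under parity.

O'Donnell [16] showed that a monotone, noise-sensitive function can take the place of parity. Starting from a balanced NP function that is mildly hard for circuits, he obtained one that circuits cannot compute on a $1/2+n^{-\alpha}$ fraction of inputs, for any $\alpha<1/2$. Healy, Vadhan and Viola [10] used derandomization and nondeterminism to reach $1/2+n^{-c}$ for every $c$. Both proofs rely on Impagliazzo's hard-core set lemma [11], and both reductions need polynomially many bits of advice. In the language of learning, they run a boosting algorithm on polynomially many labeled examples of the hard function. A uniform algorithm has no source of such examples.

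Amplification in NP against uniform algorithms was first achieved by Trevisan [18, 19]. He showed that if all of NP can be decided with success probability $1/2+1/(\log n)^{\alpha}$, for a certain constant $\alpha>0$, then all of NP can be decided with success probability $1-1/\mathrm{poly}(n)$. For advantage $\epsilon$ his reduction produces a list of $\exp(\mathrm{poly}(1/\epsilon))$ candidate circuits, which is why $\epsilon$ has to be so large. Buresh-Oppenheim, Kabanets and Santhanam [4] obtained the same bound through monotone error-correcting codes, and identified efficient list decoding of such codes as the obstacle to improving it. To our knowledge the bound has not been improved since. See [3] for further background.

### 1.1 Our Results

We show that an inverse-polynomial advantage suffices. Below, a language is *decidable with success* $s(n)$ if some probabilistic polynomial-time algorithm is correct with probability at least $s(n)$ on a uniformly random input of length $n$, for all large $n$.

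**Theorem 1.1** *Let $0<\alpha<1$. If every language in NP is decidable with success $1/2+n^{-\alpha}$, then for every constant $b$, every language in NP is decidable with success $1-n^{-b}$.*

The restriction $\alpha<1$ arises only because the fraction of positive instances of a language is unknown. A language is *balanced* if it contains exactly half of the strings of each positive length. For such languages we reach every inverse polynomial.

**Theorem 1.2** *For every balanced $L\in\mathrm{NP}$ and all positive integers $b,c$ there is $L'\in\mathrm{NP}$ with the following property. If $L'$ is decidable with success $1/2+n^{-c}$, then there is a probabilistic polynomial-time algorithm that, given $1^n$ for any large $n$, outputs with probability at least $1/\mathrm{poly}(n)$ a circuit that agrees with $L$ on a $1-n^{-b}$ fraction of $\{0,1\}^n$.*

Repeating the algorithm gives a list of polynomially many circuits that contains a good one with high probability. The only advice needed is its index, which has $O(\log n)$ bits. Theorem 1.2 is thus a version of the theorem of Healy *et al.* with logarithmic advice. They also assume balance, and show that black-box amplification of this kind requires it [10].

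### 1.2 Techniques

We first describe amplification from a constant error $\delta$. As in [16, 10], the new function $F$ is an OR of polynomially many ANDs, called *tribes*, each applied to $w=O(\log n)$ values of a function $f$. Suppose that a circuit $A$ predicts $F$. The guarantee on $A$ holds only for uniformly distributed inputs, which suggests a boosting algorithm that never changes the distribution.

Feldman's algorithm [6] is of this kind. It maintains a bounded hypothesis $h$ and runs the weak learner on the residual labels $r=f-h$. It adds a small multiple of the weak hypothesis to $h$ and clips the result. It also performs *balancing* steps, in which $h$ is tested against its own residual.

Residual labels fit the tribes because an AND is a product:
$$\prod_{i\le w} f(x_i)=\sum_{S\subseteq[w]}\ \prod_{i\in S}r(x_i)\prod_{i\notin S}h(x_i).$$
As long as $h$ is inaccurate, balancing keeps $\mathbf E[h^2]$ below $\mathbf E[f]$ by a constant. This makes the terms with $|S|<\beta w$, for a small constant $\beta$, negligible in $L_2$ norm. So $A$ must be correlated with a term that has $\Omega(\log n)$ residual factors. The correlation is inverse-polynomial, which is only a constant loss *per factor*.

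Two more steps turn this into a weak learner. First, we generate the inputs of the tribes from a short seed in such a way that a constant number of applications of the Cauchy–Schwarz inequality removes all tribes but one. Second, we show that correlation $\gamma^m$ with a product of $m$ residuals gives correlation $\Omega(\gamma^2)$ with a single residual, using $O(m/\gamma^2)$ examples. Boosting then ends after a constant number of rounds and uses $O(\log n)$ labels in total.

### 1.3 Related Work

The boosting algorithm in Section 3 is Feldman's `A2boost` [6], adapted to the range $[0,1]$ and with its tests replaced by guesses. Boosting by relabeling was found independently by Kalai and Kanade [14], and a closely related decomposition appears in the work of Trevisan, Tulsiani and Vadhan [20].

Our weak learner is a second-moment variant of Levin's proof of the XOR lemma [15, 8]. Deriving many labels from a few guessed ones is familiar from the Goldreich–Levin algorithm [7]. Evaluating derandomized tribes nondeterministically is the idea of Healy *et al.* [10]. Their generator uses combinatorial designs and requires tables of values of $f$ as advice. We avoid the tables by using the inequality of Babai, Nisan and Szegedy [1]. Three further ingredients follow [16, 18, 19]: majority for the low-error range, the input length as a carrier of advice, and a search-to-decision reduction [2] for selecting from a list.

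Impagliazzo *et al.* [12, 13] proved advice-efficient XOR lemmas. These give strong uniform amplification for polynomial time with parallel queries to NP, but the resulting functions are not known to be in NP. Gopalan and Guruswami [9] study amplification in NP against deterministic algorithms and reach success $3/4+o(1)$.

## 2 Preliminaries

Let $X=\{0,1\}^n$. All distributions are uniform unless stated otherwise, and $\log$ is to base 2. For real functions on $X$ we write $\langle\phi,\psi\rangle=\mathbf E[\phi\psi]$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. Boolean functions take values in $\{0,1\}$, and $f$ is *balanced* if $\mathbf E[f]=1/2$. The *error* of a circuit for $f$ is the fraction of inputs on which the two differ. Circuits for real-valued functions output rational numbers.

For $a\in\mathbb R$ let $P(a)$ be the point of $[0,1]$ closest to $a$. Then $|b-P(a)|\le|b-a|$ for all $b\in[0,1]$.

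The following standard inequality is obtained by applying Cauchy–Schwarz once in each coordinate [1] (see also [22]).

**Lemma 2.1** *Let $\Phi:X^t\to\mathbb R$ and $u_1,\dots,u_t:X^t\to[-1,1]$, where $u_j$ does not depend on the $j$-th coordinate. Then*
$$\Big|\mathbf E_s\Big[\Phi(s)\prod_{j}u_j(s)\Big]\Big|^{2^t}\le \mathbf E_{s^0,s^1\in X^t}\Big[\prod_{\omega\in\{0,1\}^t}\Phi(s^\omega)\Big],$$
*where $s^\omega=(s_1^{\omega_1},\dots,s_t^{\omega_t})$.*

We also use a standard consequence of inclusion–exclusion (as in [5]).

**Lemma 2.2** *Consider $k$ events, each of probability $\rho$, where $k\rho\le1$. If they are $d$-wise independent, then the probability that none occurs is within $1/d!$ of $(1-\rho)^k$.*

**Proof:** By the Bonferroni inequalities, both numbers lie between the inclusion–exclusion sums truncated at orders $d-1$ and $d$. These sums differ by $\binom kd\rho^d\le 1/d!$. □

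## 3 Boosting with Guessed Labels

Our reductions need to succeed only with inverse-polynomial probability. The boosting algorithm can therefore guess the outcome of each test that would normally require examples.

Fix $f:X\to\{0,1\}$ with mean $p$, and rational constants $0<\delta<1/2$ and $0<\eta\le\delta/16$, where $1/\eta$ is an integer. We call $h:X\to[0,1]$ *admissible* if
$$|\mathbf E[f-h]|\le\eta\qquad\text{and}\qquad\|h\|^2\le p-\delta/8 .$$
The balancing steps allow us to use a weak learner that works only for admissible hypotheses.

**Theorem 3.1** *Let $\mathcal W$ be a randomized procedure that maps a circuit for $h:X\to[0,1]$ to a circuit for a function $g:X\to[-1,1]$. Suppose that for every admissible $h$ we have $\langle f-h,g\rangle\ge\eta$ with probability at least $\kappa$. There is an algorithm* `GBoost` *that calls $\mathcal W$ at most $\eta^{-2}+1$ times, has no other access to $f$, and with probability at least $(\kappa/5)^{\eta^{-2}+1}$ outputs a circuit with error at most $\delta$ for $f$.*

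**Proof:** The algorithm starts with $h\equiv0$ and runs for at most $\eta^{-2}+1$ rounds. In each round it picks one of five actions at random. The first action is to stop and output $\mathbf 1[h\ge1/2]$. The other four replace $h$ by $P(h+\eta g)$, where $g$ is $1$, $-1$, $-h$ or $\mathcal W(h)$. The first three of these updates are the balancing steps.

Call a round *good* if it stops with error at most $\delta$, or if it updates with a function $g$ such that $\langle f-h,g\rangle\ge\eta$. After a good update,
$$\|f-P(h+\eta g)\|^2\le\|f-h\|^2-2\eta\langle f-h,g\rangle+\eta^2\le\|f-h\|^2-\eta^2 .$$
Since $\|f\|^2\le1$, a run that consists of good rounds makes at most $\eta^{-2}$ updates and then stops successfully.

It remains to show that every round is good with probability at least $\kappa/5$. This is clear if stopping or one of the balancing steps is good, so suppose that none of them is. Then $|\mathbf E[f-h]|<\eta$ and $\|h\|^2-\langle f,h\rangle<\eta$. Also $\|f-h\|^2>\delta/4$, because $|f-h|\ge1/2$ wherever $\mathbf 1[h\ge1/2]$ is wrong. Hence
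$$\delta/4<\|f-h\|^2=p-2\langle f,h\rangle+\|h\|^2<p-\|h\|^2+2\eta .$$
It follows that $h$ is admissible, and so the update by $\mathcal W(h)$ is good with probability at least $\kappa$. □

### 3.1 A Weak Learner from a Predictor of Products

The next lemma supplies the weak hypotheses. Its important feature is that the number of examples is linear in $m$, although the assumed correlation is exponentially small in $m$.

**Lemma 3.2** *Let $1/\gamma$ be a positive integer, $q=4/\gamma^2$ and $\eta=\gamma^2/32$. Let $r:X\to[-1,1]$, and let $B:X^m\to[-1,1]$ be a randomly chosen circuit such that*
$$\Big|\mathbf E_{B,y}\Big[B(y)\prod_{i\le m}r(y_i)\Big]\Big|\ge\gamma^m .$$
*There is an algorithm that, given $B$ and $qm$ independent random examples $(z,r(z))$, outputs a circuit $g:X\to\{-1,0,1\}$ that satisfies $\langle r,g\rangle\ge\eta$ with probability at least $\eta\gamma^{2m}/(4m)$. Its running time is polynomial in $q^m$ and the size of its input.*

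**Proof:** Denote the example points by $z_{i,l}$, for $i\in[m]$ and $l\in[q]$. For $0\le j\le m$ let
$$B_j(y_{j+1},\dots,y_m)=q^{-j}\sum_{l\in[q]^j}B(z_{1,l_1},\dots,z_{j,l_j},y_{j+1},\dots,y_m)\prod_{i\le j}r(z_{i,l_i}).$$
The algorithm picks $j\in[m]$ and $y_{j+1},\dots,y_m\in X$ at random, and sets
$$b(x)=B_{j-1}(x,y_{j+1},\dots,y_m).$$
For $\theta\ge0$ let $g_\theta=\mathrm{sign}(b)\cdot\mathbf 1[|b|\ge\theta]$. The algorithm picks a random $x'\in X$, sets $\theta=|b(x')|$, and outputs $g_\theta$ or $-g_\theta$ with equal probability.

Let $a_j=\mathbf E[B_j^2]$, where the expectation is over $B$, the examples and the remaining arguments. We have $a_0\le1$ and $a_m\ge(\mathbf E[B_m])^2\ge\gamma^{2m}$. With probability $1/m$ the algorithm picks the least $j\ge1$ for which $a_j\ge\gamma^{2j}$. Assume that it does. Then $a_j\ge\gamma^2a_{j-1}$ and $a_j\ge\gamma^{2m}$.

Given $b$, the value of $B_j$ is the average of $q$ independent copies of $r(z)b(z)$. Therefore $a_j\le\mathbf E[\langle r,b\rangle^2]+\mathbf E[\|b\|^2]/q$. Since $\mathbf E[\|b\|^2]=a_{j-1}$, we get
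$$\mathbf E\Big[\langle r,b\rangle^2-\frac{\gamma^2}{4}\|b\|^2\Big]\ge a_j-\frac{\gamma^2}{2}a_{j-1}\ge\frac{a_j}2\ge\frac{\gamma^{2m}}2 .$$
The random variable in brackets is at most 1. Hence, with probability at least $\gamma^{2m}/2$,
$$|\langle r,b\rangle|>\gamma\|b\|/2. \tag{1}$$

Assume (1). We claim that $|\langle r,g_{\theta^*}\rangle|>2\eta$ for some $\theta^*>0$. Indeed, $b=\int_0^\infty g_\theta\,d\theta$, and $|\langle r,g_\theta\rangle|\le\Pr[|b|\ge\theta]\le\|b\|^2/\theta^2$. If the claim were false we would have
$$|\langle r,b\rangle|\le\int_0^\infty\min\{2\eta,\|b\|^2/\theta^2\}\,d\theta=2\sqrt{2\eta}\,\|b\|=\gamma\|b\|/2,$$
contradicting (1).

In particular $\Pr[|b|\ge\theta^*]>2\eta$. Sort the points with $|b|\ge\theta^*$ in increasing order of $|b|$. With probability at least $\eta$, the point $x'$ is among the first $\lceil\eta2^n\rceil$ of them. In that case $g_\theta$ and $g_{\theta^*}$ differ on at most an $\eta$ fraction of $X$, and by at most 1 at each point. So $|\langle r,g_\theta\rangle|\ge\eta$, and the sign is chosen correctly with probability $1/2$. □

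## 4 Hardness Amplification

We start with the construction. Fix a constant integer $t\ge1$. Let $n$ be large, and let $w,K$ be positive integers with $K\le3^w\le n^t$. In particular $w=O(\log n)$. We identify each $a\in[K]$ with a distinct tuple $(a_1,\dots,a_t)\in[n]^t$, using base-$n$ digits.

A *seed* is a pair $(H,\sigma)$, where

- $H$ is a polynomial of degree less than $n$ over the field with $2^{(t+1)n}$ elements, and
- $\sigma$ is a table of strings $\sigma_{j,v}\in X$, for $j\in[t]$ and $v\in[n]$.

A seed has $(2t+1)n^2$ bits. The field can be constructed in deterministic polynomial time [17]. For $a\in[K]$ and $i\in[w]$, encode the pair $(a,i)$ in $n$ bits and define the *leaf*
$$x_{a,i}=\text{the first $n$ bits of } H\big((a,i),\sigma_{1,a_1},\dots,\sigma_{t,a_t}\big),$$
where the argument is read as one field element. Different leaves evaluate $H$ at different points. So for every fixed $\sigma$, the leaves are uniform and $n$-wise independent.

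For $f:X\to\{0,1\}$ define
$$T_a=\prod_{i\le w}f(x_{a,i}),\qquad F(H,\sigma)=1-\prod_{a\le K}(1-T_a).$$
We write $F=\mathrm{Amp}_{w,K}[f]$. With $p=\mathbf E[f]$, let
$$\rho=p^w,\qquad \nu=1-(1-\rho)^K .$$
Thus $\nu$ is the mean that $F$ would have if the leaves were fully independent.

**Theorem 4.1** *For all constants $t\ge 1$ and rational $0<\delta<1/2$ there is a probabilistic polynomial-time algorithm* `Decode` *such that the following holds for all large $n$. Let $F=\mathrm{Amp}_{w,K}[f]$, where $p\ge1/3$ and $K\rho\le1$. Given $n,w,K$ and a $\{-1,1\}$-valued circuit $A$ with*
$$\big|\mathbf E[A\cdot(F-\nu)]\big|\ge4e^{-\delta w/50},$$
`Decode` *outputs with probability at least $1/\mathrm{poly}(n)$ a circuit with error at most $\delta$ for $f$.*

**Proof:** Let $\lambda=\delta/100$, and define $\beta>0$ by $\lambda^{-\beta}=e^{\delta/50}$. Choose $\gamma\le\delta$ such that $1/\gamma$ is an integer and $\gamma^\beta\le1/12$. Let $\eta=\gamma^2/32$, so that $\eta\le\min\{\gamma,\delta/16\}$. These constants depend only on $\delta$.

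We construct a polynomial-time procedure $\mathcal W$ that satisfies the condition of Theorem 3.1 with $\kappa=1/\mathrm{poly}(n)$. This suffices: `GBoost` runs for a constant number of rounds, so all circuits have polynomial size and the success probability is inverse-polynomial.

Let $h$ be admissible and let $r=f-h$. For $a\in[K]$ and $S\subseteq[w]$ define
$$Y_{a,S}=\prod_{i\in S}r(x_{a,i})\prod_{i\notin S}h(x_{a,i}),\qquad U_a=\sum_{|S|<\beta w}Y_{a,S},\qquad V_a=U_a-\mathbf E[U_a].$$
Note that $T_a=\sum_SY_{a,S}$. Also let
$$R_a=(1-\rho)^{K-a}\prod_{a'<a}(1-T_{a'})\in[0,1].$$
Replacing the factors $1-T_a$ by $1-\rho$ one at a time gives $F-\nu=\sum_aR_a(T_a-\rho)$. Therefore
$$F-\nu=\sum_aR_aV_a+\sum_aR_a(\mathbf E[U_a]-\rho)+\sum_a\sum_{|S|\ge\beta w}R_aY_{a,S}. \tag{2}$$
We show that the first two sums are small, and then obtain a weak hypothesis from the third.

*The first sum.* The leaves of one tribe are independent and $\|r\|\le1$, so the $L_2$ norm of $Y_{a,S}$ is at most $\|h\|^{w-|S|}$. By admissibility, and since $\sqrt p\ge1/2$,
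$$\|h\|+\lambda\le\sqrt p\,(1-\delta/16+2\lambda)\le\sqrt p\,e^{-\delta/25}.$$
For $|S|<\beta w$ we have $\lambda^{|S|-\beta w}\ge1$. The triangle inequality now gives
$$\sqrt{\mathbf E[U_a^2]}\le\sum_{S\subseteq[w]}\lambda^{|S|-\beta w}\|h\|^{w-|S|}=\lambda^{-\beta w}(\|h\|+\lambda)^w\le\sqrt\rho\,e^{-\delta w/50}.$$
Hence $\mathbf E[V_a^2]\le v$, where $v=\rho e^{-\delta w/25}$.

Next we bound the cross terms. Let $a<a'$, and let $J$ be the set of indices less than $a'$ other than $a$. The tribes are $\{0,1\}$-valued, so $R_aR_{a'}$ equals a constant in $[0,1]$ times $(1-T_a)\prod_{k\in J}(1-T_k)$. Condition on the leaves of tribes $a$ and $a'$. The variables $T_k$, for $k\in J$, still have mean $\rho$ and are $d$-wise independent for $d=\lfloor n/w\rfloor-2$. By Lemma 2.2, the conditional expectation of $\prod_{k\in J}(1-T_k)$ is within $1/d!$ of the constant $(1-\rho)^{|J|}$.

Moreover $\mathbf E[V_a(1-T_a)V_{a'}]=0$, because $V_{a'}$ has mean zero and is independent of the leaves of tribe $a$. Therefore
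$$|\mathbf E[R_aV_aR_{a'}V_{a'}]|\le\mathbf E[|V_aV_{a'}|]/d!\le v/d! .$$
For large $n$ we have $d!\ge n^t\ge K$. Using $K\rho\le 1$, we conclude that
$$\mathbf E\Big[\Big(\sum_aR_aV_a\Big)^2\Big]\le Kv+K^2v/d!\le2e^{-\delta w/25}. \tag{3}$$

*The second sum.* We have $\rho-\mathbf E[U_a]=\sum_{|S|\ge\beta w}\mathbf E[r]^{|S|}\mathbf E[h]^{w-|S|}$, and $|\mathbf E[r]|\le\gamma$ by admissibility. So the absolute value of the second sum is always at most
$$K2^w\gamma^{\beta w}\le6^w12^{-w}=2^{-w}\le e^{-\delta w/50}. \tag{4}$$

*The third sum.* By (2), (3), (4) and the assumption on $A$, the correlation of $A$ with the third sum is at least $(3-\sqrt2)e^{-\delta w/50}\ge1.5\cdot2^{-w}$ in absolute value. The sum has at most $6^w$ terms. Hence there are $a$ and $S$, with $|S|\ge\beta w$, such that
$$|\mathbf E[A\,Y_{a,S}R_a]|\ge1.5\cdot12^{-w}\ge1.5\,\gamma^{|S|}. \tag{5}$$

We now remove $R_a$, which depends on polynomially many unknown values of $f$. Let $s=(\sigma_{1,a_1},\dots,\sigma_{t,a_t})$. Fix $H$ and the other entries of $\sigma$, and regard $\Phi=A\,Y_{a,S}$ as a function of $s$. Every $a'\ne a$ has a first coordinate $j$ with $a'_j\ne a_j$, and then $T_{a'}$ does not depend on $s_j$. Grouping the factors of $R_a$ by this coordinate gives $R_a=u_1\cdots u_t$, where $u_j$ takes values in $[0,1]$ and does not depend on $s_j$.

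Let $m=2^t|S|$, so that $1\le m=O(\log n)$. Apply Lemma 2.1, and then average over the fixed variables using Jensen's inequality. By (5),
$$\mathbf E\Big[\prod_{\omega\in\{0,1\}^t}\Phi(s^\omega)\Big]\ge\big(1.5\,\gamma^{|S|}\big)^{2^t}\ge2\gamma^m. \tag{6}$$

*The weak learner.* We use (6) to define a random circuit $B$ for Lemma 3.2. Let $A'=A\cdot\prod_{i\notin S}h(x_{a,i})$. This is a function of the seed that can be computed from the circuits for $A$ and $h$.

Choose at random a polynomial $H_0$ of degree less than $n$, the tuples $s^0,s^1$, and the other entries of $\sigma$. Let $\sigma^\omega$ be the table with $s^\omega$ in place of $s$. If $s_j^0=s_j^1$ for some $j$, let $B\equiv0$. This happens with probability at most $t2^{-n}$.

Otherwise the $m$ field elements $((a,i),s^\omega)$, for $i\in S$ and $\omega\in\{0,1\}^t$, are distinct. Given $y=(y_{i,\omega})\in X^m$, take the value of $H_0$ at each of these elements and replace its first $n$ bits by $y_{i,\omega}$. Let $H_y$ be the unique polynomial that takes the modified values and differs from $H_0$ by a polynomial of degree less than $m$. Define
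$$B(y)=\prod_{\omega}A'(H_y,\sigma^\omega).$$

A polynomial of degree less than $n$ corresponds bijectively to its values at the $m$ elements together with its quotient by the monic degree-$m$ polynomial that vanishes on them. For uniform $y$, the passage from $H_0$ to $H_y$ keeps the quotient and resamples some bits of the values. So $H_y$ is uniform and independent of the tables. Under the seed $(H_y,\sigma^\omega)$, the leaf $x_{a,i}$ equals $y_{i,\omega}$ for every $i\in S$. Thus (6) implies, for large $n$,
$$\mathbf E_{B,y}\Big[B(y)\prod_{i,\omega}r(y_{i,\omega})\Big]\ge2\gamma^m-t2^{-n}\ge\gamma^m .$$

The procedure $\mathcal W$ guesses $a$ and a nonempty set $S$, samples $B$, and runs the algorithm of Lemma 3.2. For each of the $qm$ example points $z$ it guesses the bit $f(z)$ and subtracts $h(z)$. All guesses are correct with probability at least $6^{-w}2^{-qm}$, independently of $B$ and of the points. Hence $\langle r,g\rangle\ge\eta$ with probability at least
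$$6^{-w}\cdot2^{-qm}\cdot\eta\gamma^{2m}/(4m)\ge1/\mathrm{poly}(n).$$
The running time is polynomial because $q^m\le\mathrm{poly}(n)$. □

### 4.1 From Constant to Inverse-Polynomial Error

Majority is known to give uniform amplification in the low-error range [19, 4]. For completeness we prove the version that we need. Let $\ell=8193$. For a Boolean function $\psi$, let $\mathrm{Maj}[\psi](x_1,\dots,x_\ell)$ be the majority of $\psi(x_1),\dots,\psi(x_\ell)$, and let $\mathrm{Maj}^d[\psi]$ be the $d$-fold iterate. These functions are balanced whenever $\psi$ is.

**Lemma 4.2** *There is a probabilistic polynomial-time algorithm with the following property. Let $\psi$ be balanced, and let $A$ be a circuit with error at most $\tau$ for $\mathrm{Maj}[\psi]$, where $0<\tau\le2^{-32}$. Given $A$, the algorithm outputs a circuit of size $O(|A|)$ that, with probability at least an absolute positive constant, has error at most $\tau/2$ for $\psi$.*

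**Proof:** A *context* consists of a position $i\in[\ell]$ and inputs for all other positions. It is *tied* if $\psi$ equals 1 on exactly half of these inputs. A random context is tied with probability $\pi=\binom{8192}{4096}2^{-8192}\ge2^{-7}$.

The algorithm picks 61 random contexts. Its output circuit inserts $x$ into each of them, evaluates $A$, and takes the majority of the answers. We condition on all 61 contexts being tied, which has probability $\pi^{61}$. The correct answer in each context is then $\psi(x)$.

Let $\epsilon(x)$ be the probability that $A$ is wrong on $x$ in a random tied context. Then $\mathbf E[\epsilon(x)]\le\tau/\pi$. Let $Z=\{x:\epsilon(x)>1/4\}$, and let $z$ be the density of $Z$. By Markov's inequality, $z\le4\tau/\pi\le\pi/(4\ell)$.

For a random input of $A$, let $E_i$ be the event that $A$ is wrong, $x_i\in Z$, and the context of position $i$ is tied. We have $\sum_i\Pr[E_i]\ge\ell\pi z/4$, and $\Pr[E_i\cap E_j]\le z^2$ for $i\ne j$. Therefore
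$$\tau\ge\Pr\Big[\bigcup_iE_i\Big]\ge\ell\pi z/4-\ell^2z^2/2\ge\ell\pi z/8\ge8z .$$

For $x\notin Z$, the Chernoff bound shows that the majority vote is wrong with probability at most
$$\big(4\epsilon(x)(1-\epsilon(x))\big)^{61/2}\le4\epsilon(x)(3/4)^{59/2}\le2^{-10}\epsilon(x).$$
The expected error of the output is thus at most $\tau/8+2^{-10}\tau/\pi\le\tau/4$. So the error is at most $\tau/2$ with conditional probability at least $1/2$. □

We now combine the two reductions. From here on $\delta=2^{-33}$, and for $0<\xi<1$ we let $w(\xi)=(50/\delta)\lceil\log(8/\xi)\rceil$. For $w=w(\xi)$ we have $4e^{-\delta w/50}\le\xi/2$ and $(2/3)^w\le\xi$. When $\xi\ge1/\mathrm{poly}(n)$, the condition $3^w\le n^t$ holds for a suitable constant $t$, which we use in the construction.

**Lemma 4.3** *Let $\psi$ be a balanced function whose input length is between $n$ and $\mathrm{poly}(n)$. Let $d=O(\log n)$ and $\xi\ge1/\mathrm{poly}(n)$, and let $f$ differ from $\mathrm{Maj}^d[\psi]$ on at most a $\delta$ fraction of inputs. Let $F=\mathrm{Amp}_{w(\xi),K}[f]$, where $K\rho\le1$ and $|\nu-1/2|\le2\xi$. Given the parameters and a randomized circuit that computes $F$ on a random seed with probability at least $1/2+3\xi$, one can find in polynomial time, with probability at least $1/\mathrm{poly}(n)$, a circuit with error at most $2^{-d-1}$ for $\psi$.*

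**Proof:** Let $A$ be $1$ when the given circuit accepts and $-1$ otherwise. Then $\mathbf E[A(F-1/2)]\ge3\xi$, and so $\mathbf E[A(F-\nu)]\ge\xi$. Fix the coins of the circuit at random. With probability at least $\xi/2$, the resulting deterministic circuit satisfies $\mathbf E[A(F-\nu)]\ge\xi/2$.

Since $|\mathbf E[f]-1/2|\le\delta$, Theorem 4.1 applies. With inverse-polynomial probability it gives a circuit with error at most $2\delta=2^{-32}$ for $\mathrm{Maj}^d[\psi]$. Now apply Lemma 4.2 $d$ times. This divides the error bound by $2^d$, multiplies the size by $2^{O(d)}$, and multiplies the success probability by $2^{-O(d)}$. □

### 4.2 Applications to NP

Both $\mathrm{Maj}^d$ and $\mathrm{Amp}_{w,K}$ apply an efficiently computable monotone function to polynomially many values of the underlying function. With the parameters of Lemma 4.3 they therefore preserve membership in NP. The constructions below are defined for large $n$, and we take the new languages to be empty on the finitely many remaining lengths.

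**Theorem 4.4 (Restated from 1.2)** *For every balanced $L\in\mathrm{NP}$ and all positive integers $b,c$ there is $L'\in\mathrm{NP}$ with the following property. If $L'$ is decidable with success $1/2+n^{-c}$, then there is a probabilistic polynomial-time algorithm that, given $1^n$ for any large $n$, outputs with probability at least $1/\mathrm{poly}(n)$ a circuit that agrees with $L$ on a $1-n^{-b}$ fraction of $\{0,1\}^n$.*

**Proof:** Let $\psi$ be the indicator of $L$ on length $n$. Let $d=\lceil b\log n\rceil$ and $f=\mathrm{Maj}^d[\psi]$. The input length of $f$ is $n'=\ell^dn$. Fix an integer $D$ with $(n')^3\le n^D$ for all large $n$.

Let $\xi=(n+1)^{-cD}/3$ and $w=w(\xi)$. Here $\rho=2^{-w}$. Let $K$ be the least integer with $(1-\rho)^K\le1/2$. It can be computed in polynomial time, and it satisfies $K\rho\le1$ and $|\nu-1/2|\le\rho\le\xi$.

The constant $t$ depends on $c$ and $D$, but for large $n$ the seed length $(2t+1)(n')^2$ is still at most $n^D$. On each length $N$ with $n^D\le N<(n+1)^D$, define $L'$ by applying $\mathrm{Amp}_{w,K}[f]$ to a prefix of the input. An algorithm for $L'$ with advantage $N^{-c}$ has advantage at least $3\xi$. We treat the unused input bits as coins and apply Lemma 4.3. □

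For a general language we do not know the parameters that make $F$ nearly balanced. We therefore try different values on different input lengths.

**Theorem 4.5 (Restated from 1.1)** *Let $0<\alpha<1$. If every language in NP is decidable with success $1/2+n^{-\alpha}$, then for every constant $b$, every language in NP is decidable with success $1-n^{-b}$.*

**Proof:** We may assume that $b$ is a positive integer. Let $L\in\mathrm{NP}$ have witnesses of length $u=\mathrm{poly}(n)$ on inputs of length $n$.

*Reduction to finding a circuit.* We use the search-to-decision reduction of [2]. Let $M\in\mathbb F_2^{(u+2)\times u}$ and $v\in\mathbb F_2^{u+2}$. Let $j\in[u+2]$ and $i\in[u]$ be encoded in $\lceil\log(u+2)\rceil$ bits each. Define $\phi(x,M,v,j,i)=1$ if $x$ has a witness $y$ such that $y_i=1$ and $My$ agrees with $v$ in the first $j$ coordinates. In all other cases, including invalid encodings, let $\phi=0$. This is an NP predicate on $n_1=\mathrm{poly}(n)$ bits. Let $\zeta=n^{-b}/(128(u+2)^2)$.

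We claim that it suffices to generate, with probability $1/\mathrm{poly}(n)$, a circuit with error at most $\zeta$ for $\phi$. Consider such a circuit. There are at most $4(u+2)^2$ encodings of pairs $(j,i)$. By a union bound and Markov's inequality, for all but an $n^{-b}/2$ fraction of $x$, the circuit is correct on all pairs simultaneously with probability at least $15/16$ over $(M,v)$. If $x\in L$, then with probability at least $1/8$ over $(M,v)$ some $j$ leaves exactly one witness [21]. When both events occur, the answers of the circuit for this $j$ spell out the witness.

The algorithm for $L$ generates polynomially many circuits, so that one of them has error at most $\zeta$ except with probability $e^{-n}$. It tries each circuit with $16n$ random pairs $(M,v)$ and with every $j$, and accepts if and only if it finds a valid witness. Its error is at most $n^{-b}/2+2e^{-n}\le n^{-b}$. This proves the claim.

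*Removing the bias of $\phi$.* For $\theta\in[0,1]$ define a function on $n_1+1$ bits by
$$\psi_\theta(0,z)=\phi(z),\qquad\psi_\theta(1,z)=\mathbf 1[z<\theta2^{n_1}],$$
where $z$ is read as a nonnegative integer. For $\theta^*=1-\mathbf E[\phi]$, the function $\psi=\psi_{\theta^*}$ is balanced.

Let $d=\lceil\log(1/\zeta)\rceil$ and $\Theta=\ell^d/\delta$. Let $\theta$ be $\theta^*$ rounded down to a multiple of $1/\Theta$. Then $\psi_\theta$ and $\psi$ differ on at most a $1/\Theta$ fraction of inputs. So $f=\mathrm{Maj}^d[\psi_\theta]$ differs from $\mathrm{Maj}^d[\psi]$ on at most a $\delta$ fraction, and its mean $p$ lies in $[1/3,2/3]$. Its input length is $n'=\ell^d(n_1+1)$.

Fix an integer $C_0$ such that $(n')^3\le n^{C_0}$ and $(\Theta+1)n\le n^{C_0}$ for all large $n$. Since $\alpha<1$, we can then choose an integer $C$ such that $D=C+C_0+1$ satisfies $\alpha D<C$. Let $\xi=n^{-C}$ and $w=w(\xi)$.

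*Choosing the number of tribes.* Let $K^*$ be the real number with $(1-\rho)^{K^*}=1/2$. For large $n$ we have $1\le K^*\le1/\rho\le3^w$. Let $k$ be the largest integer with $(1+\xi)^k\le K^*$, so that $0\le k\le3w/\xi$. Let $K=\lfloor(1+\xi)^k\rfloor$. Then $K\rho\le1$ and $K\ge(1-\xi)K^*-1$. Since $\rho\le\xi$,
$$\frac12\le(1-\rho)^K\le\frac{2^{\xi}}{2(1-\rho)}\le\frac12+2\xi .$$
Thus $|\nu-1/2|\le2\xi$ for this pair $(\theta,k)$.

*The amplified language.* There are $(\Theta+1)(3w/\xi+1)\le n^{D-1}$ candidates for the pair $(\theta,k)$. There are at least $n^{D-1}$ lengths $N$ with $n^D\le N<(n+1)^D$. Assign the candidates to these lengths in lexicographic order.

On the length assigned to $(\theta,k)$, define $L'$ by applying $\mathrm{Amp}_{w,K}[\mathrm{Maj}^d[\psi_\theta]]$, with $K=\lfloor(1+\xi)^k\rfloor$, to a prefix of the input. The seed fits because $(2t+1)(n')^2\le n^{C_0}$ for large $n$. If $K>3^w$, or if no candidate is assigned to a length, then $L'$ is empty on that length. All parameters can be computed from $N$ in time polynomial in $N$, so $L'\in\mathrm{NP}$.

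By assumption, some algorithm decides $L'$ on each of these lengths with advantage at least $(n+1)^{-\alpha D}\ge3\xi$, for large $n$. We guess the correct pair $(\theta,k)$ and apply Lemma 4.3 to this algorithm on the corresponding length, treating unused input bits as coins. With probability at least $1/\mathrm{poly}(n)$ we obtain a circuit with error at most $2^{-d-1}\le\zeta/2$ for $\psi$. Fixing its first input bit to 0 gives a circuit with error at most $\zeta$ for $\phi$, as required. □

## 5 Conclusions

We showed that hardness in NP can be amplified to inverse-polynomial advantage against uniform algorithms. The proofs for circuits boost until the remaining advantage is inverse-polynomial, and this is costly in advice. With residual labels and balancing steps it is enough to boost until the remaining advantage is a small constant. The product structure of a tribe then raises this constant to a logarithmic power.

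We have not optimized the running time, which is a polynomial of very large degree. Our reductions are randomized, so they do not improve the results of [9] for deterministic algorithms. Finally, Theorem 1.1 stops at $\alpha<1$ because an input length $N$ carries only $\log N$ bits of information about the bias of a language. We leave open whether it holds for every constant $\alpha$.
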